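# Probabilistic Analysis of Third-Order Inequalities for the k-Median Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For $n$ uniform random points in a square, with $k\to\infty$ and $k=o(n/\log n)$, the strong linear programming relaxation of the $k$-median problem is known to miss the optimum by about .284 percent. This relaxation is equivalent to a system of inclusion–exclusion inequalities of order at most two. We ask what is gained at order three, and show that under the same assumptions the relative gap then tends to zero almost surely. Only $O(n^3)$ inequalities are needed, one for each way in which a circle can divide the points. The proof extends Fejes Tóth's honeycomb inequality, up to a boundary term, to fractional solutions. The same linear program is asymptotically exact for continuous positive densities and for powers $p\ge1$ of the distance. For uniform points and ordinary distances, we deduce that one fixed level of the Sherali–Adams hierarchy, applied to both the location and the assignment variables, is asymptotically exact. When the costs are independent and uniform, no fixed order closes the gap.

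## 1. Introduction

Ahn, Cooper, Cornuéjols and Frieze [1] showed that the usual relaxation of the $k$-median problem is very good on random points in the plane, but is not asymptotically exact. Its value is what the optimum would be if the plane could be tiled by equal discs, whereas integer solutions can do no better than hexagons. They also showed that this small difference is costly for branch and bound. In this paper we ask which valid inequalities account for the difference. The relaxation turns out to be the second member of a natural sequence, and the third member recovers the hexagonal constant exactly.

Let $X$ be a set of $n$ points, let $k\le n$ be a positive integer, and let $d_{ia}\ge0$ be the cost of serving $i\in X$ from $a\in X$. We seek a set $S\subseteq X$ of $k$ centers minimizing $\sum_i\min_{a\in S}d_{ia}$. The standard formulation is

$$z_{IP}=\min\sum_{i\in X}\sum_{a\in X}d_{ia}y_{ia}\tag{1}$$
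$$\sum_{a}y_{ia}=1\quad\text{for } i\in X\tag{2}$$
$$\sum_a x_a=k\tag{3}$$
$$0\le y_{ia}\le x_a\le1\quad\text{for } i,a\in X\tag{4}$$
$$x_a\in\{0,1\}\quad\text{for } a\in X.\tag{5}$$

Dropping (5) gives the strong relaxation, with value $z_{LP}$. We write $x(T)=\sum_{a\in T}x_a$ and $s^+=\max(s,0)$.

A solution can also be described by the sets that it misses. For $T\subseteq X$, let $e_T$ be 1 if $S\cap T=\emptyset$ and 0 otherwise. For disjoint $T,A\subseteq X$ we have

$$\Delta(T,A):=\sum_{B\subseteq A}(-1)^{|B|}e_{T\cup B}\ \ge\ 0,\tag{6}$$

because the sum is the indicator of the event that $S$ misses $T$ and contains $A$. We call $|A|$ the *order* of (6). For any vector $e$ and any $c\notin T\cup A$,

$$\Delta(T,A)-\Delta(T\cup\{c\},A)=\Delta(T,A\cup\{c\}).\tag{7}$$

For each $i$, list the points $a$ by increasing $d_{ia}$, breaking ties arbitrarily, and let $T_{ia}$ be the set of those listed before $a$. The original variables are recovered as

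$$x_a=\Delta(\emptyset,\{a\}),\qquad y_{ia}=\Delta(T_{ia},\{a\}).\tag{8}$$

Using (8), let $z_m$ be the minimum of (1) over real vectors $e$ that satisfy $e_\emptyset=1$, $e_X=0$, $x(X)\le k$ and all inequalities (6) of order at most $m$. Lemma 2 below gives

$$z_{LP}=z_2\le z_3\le\dots\le z_{IP}.$$

Our asymptotic results for the $k$-median problem assume, as $n\to\infty$, that

$$k\to\infty\quad\text{and}\quad n/(k\log n)\to\infty.\tag{9}$$

We establish almost sure (a.s.) statements by showing that their failure probabilities are summable over $n$. The symbol $\sim$ means that the ratio of the two sides tends to 1.

In Section 2 we prove that $z_3\sim z_{IP}$ a.s. for uniform random points in a square. It is enough to impose (6) when $T$ and $A$ are the sets of points inside and on some circle. This gives a linear program of size $O(n^3)$, which we call the *circle relaxation*. Section 3 treats other densities and powers of the distance. Section 4 shows that the Sherali–Adams procedure, which makes no use of geometry, also closes the gap after a number of rounds bounded by an absolute constant. Section 5 shows that in the uniform cost model $z_m$ falls short of $z_{IP}$ by a fraction of at least $1/m-o(1)$. Section 6 deals with the simple plant location problem.

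The variables $e_T$ go back to Hammer [15] and to the canonical representation of Cornuéjols, Nemhauser and Wolsey [7]; see also Elloumi [11]. These formulations give the bound $z_{LP}$. The inequalities (6) are Choquet's conditions for an alternating capacity [5]. Many other valid inequalities are known for location problems (e.g. Avella and Sassano [3], Galli, Letchford and Miller [14]), but we know of no family that has been shown to remove the gap found in [1]. Later probabilistic work on the relaxation, by Awasthi et al. [4] and Del Pia and Ma [9], concerns the recovery of planted clusters. For the random Euclidean traveling salesman problem the subtour bound also has a gap [13], and there the gap survives all comb inequalities of bounded size [19].

Approximation schemes apply to arbitrary planar instances [2], but they depend on a prescribed accuracy $\varepsilon$. The recent scheme of [6] takes time $2^{\tilde O(1/\varepsilon)}n\,\mathrm{polylog}\,n$. The circle relaxation has no such parameter, and on uniform random points its relative gap is at most a negative power of $n$ whenever $n^\delta\le k\le n^{1-\delta}$ for a fixed $\delta>0$.

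For integer solutions the hexagonal lower bound is due to Fejes Tóth [12] and, for random points, to Papadimitriou [18]. What is new here is that fractional solutions obey it. As in Fejes Tóth's argument, we combine Euler's formula with an extremal property of the regular hexagon. Two related ideas are inclusion–exclusion over Delaunay simplices (Naiman and Wynn [17], Edelsbrunner [10]) and fractional triangulations (de Loera et al. [8]).

We close this section with two preliminary facts. The first is a standard tail bound (see Hoeffding [16]).

**Lemma 1.** Let $W$ be a sum of independent random variables with values in $[0,1]$, and let $\mu$ be its mean. For $0<\varepsilon<1$, $\Pr(|W-\mu|\ge\varepsilon\mu)\le2\exp(-\varepsilon^2\mu/3)$.

The second is essentially contained in [7].

**Lemma 2.** $z_2=z_{LP}$ for every cost matrix.

*Proof.* Let $e$ be feasible for $z_2$. By (7), $\Delta(T,\{a\})$ is nonincreasing in $T$, so (8) satisfies (4). The sum in (2) telescopes to $e_\emptyset-e_X=1$. Raising some of the $x_a$ gives (3) at no cost.

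Conversely, let $x$ be optimal for $z_{LP}$ and put $e_T=(1-x(T))^+$. The function $(1-s)^+$ is nonnegative, nonincreasing and convex, so $e$ is feasible for $z_2$. Formula (8) returns the same $x$ and fills the capacities $x_a$ in order of increasing $d_{ia}$. This is the cheapest assignment for that $x$. □

## 2. The Euclidean model in the plane

Here the points of $X$ are independent and uniform in the unit square, and $d_{ia}=\|i-a\|$. With probability one they are in *general position*: no three are collinear, no four are on a circle, and none is equidistant from two others. We write $D(u,\rho)$ for the open disc with center $u$ and radius $\rho$, and $|Q|$ for the area of a region $Q$. Let $\beta_p$ be the integral of $\|u\|^p$ over a regular hexagon of unit area centered at the origin, and let $\beta=\beta_1=.3771967\ldots$.

The first assertion below is due to Papadimitriou [18] and Zemel [22], and the second to Ahn et al. [1].

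**Theorem 1.** Under (9), almost surely $z_{IP}\sim\beta n/\sqrt k$ and $z_{LP}\sim\frac{2}{3\sqrt\pi}\,n/\sqrt k$, where $\frac2{3\sqrt\pi}=.3761264\ldots$.

A *disc set* is the intersection of $X$ with an open disc. A *circle pair* $(T,A)$ consists of the set $T$ of points strictly inside some circle and the set $A$ of points on it. Thus $|A|\le3$. A vector $e$ indexed by the disc sets is *admissible* if $e_\emptyset=1$, $e_X=0$ and (6) holds for every circle pair. Lemma 3 shows that these conditions involve only disc sets and that there are $O(n^3)$ of them.

The pairs in (8) are circle pairs. The circle relaxation minimizes (1) over admissible $e$ with $x(X)\le k$. Its value $z_{CR}$ is at most $z_3$, and Lemma 4 implies that it is at least $z_{LP}$.

**Theorem 2.** Under (9), almost surely
$$0\le\frac{z_{IP}-z_{CR}}{z_{IP}}=O\Big(k^{-1/2}+\Big(\frac{k\log n}{n}\Big)^{1/4}\Big).$$
In particular, $z_{CR}\sim z_3\sim z_{IP}$ a.s.

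This follows from a deterministic inequality. For admissible $e$ and any point $u$ of the plane, put
$$E(u,\rho)=e_{X\cap D(u,\rho)}.$$
In an integer solution this is the indicator that $u$ has no center at distance less than $\rho$. The next theorem says that, for each $\rho$, an admissible vector leaves as much area uncovered as the honeycomb does, apart from a boundary term.

**Theorem 3.** Let $X$ be any finite set in general position and let $e$ be admissible. Let $Q$ be a square, and let $\kappa>0$ satisfy $\kappa\ge x(X\cap Q)$. Let $P$ be a regular hexagon of area $|Q|/\kappa$ centered at the origin, with circumradius $R$. Then, for $0<\rho<R$,
$$\int_QE(u,\rho)\,du\ \ge\ \kappa\,|P\setminus D(0,\rho)|-12R\,|Q|^{1/2}.\tag{10}$$

To prove it, we regard the quantities (6) of orders one, two and three as weights on the cells, edges and vertices of a fractional Voronoi diagram. Nonnegativity of the vertex weights limits the total edge weight to three per center (Lemma 5). The most useful edge is the side of a regular hexagon (Lemma 6). In Lemmas 3–5, $X$ is any set of $n$ points in general position and $e$ is admissible.

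**Lemma 3.** (a) There are $O(n^3)$ circle pairs. If $(T,A)$ is one of them and $B\subseteq A$, then $T\cup B$ is a disc set.

(b) If $T\subseteq T'$ are disc sets, then $e_T\ge e_{T'}$.

*Proof.* The circle pairs are exactly the pairs $(X\cap\{q<0\},X\cap\{q=0\})$ with $q(u)=\|u\|^2+\langle v,u\rangle+v_0$. (If $q$ is nowhere negative, the pair is realized by a small circle.) They therefore correspond to the faces of an arrangement of $n$ planes in the three-dimensional space of $(v,v_0)$, and there are $O(n^3)$ faces. The points of $A$ are affinely independent, so a small change of $(v,v_0)$ gives $q$ any prescribed signs on $A$. This proves (a).

For (b), represent $T$ and $T'$ by polynomials $q$ and $q'$ with no zero in $X$. As $s$ goes from 0 to 1, the polynomial $(1-s)q+sq'$ changes sign once at each point of $T'\setminus T$ and never vanishes at the other points of $X$. After a small perturbation of $q$, the changes occur one at a time. Each is governed by a circle inequality of order one, which says that $e$ does not increase. □

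For a point $u$ that lies on no perpendicular bisector of two points of $X$, define
$$y_a(u)=\Delta\big(X\cap D(u,\|u-a\|),\{a\}\big)\ge0.$$
Then $y_a(i)=y_{ia}$, and telescoping gives
$$\sum_ay_a(u)=1,\qquad 1-E(u,\rho)=\sum_{a:\,\|u-a\|<\rho}y_a(u).\tag{11}$$

For $a\ne b$ put $H_{ab}=\|a-b\|/2$. Given $\theta\in(-\pi/2,\pi/2)$, let $u$ be the point on the bisector of $ab$ such that the counterclockwise angle from $b-a$ to $u-a$ is $\theta$. Its distance from $a$ is $H_{ab}\sec\theta$. Excluding the finitely many $\theta$ for which the circle about $u$ through $a$ and $b$ passes through a third point, define
$$g_{ab}(\theta)=\Delta\big(X\cap D(u,\|u-a\|),\{a,b\}\big)\ge0.$$
Note that $g_{ba}(\theta)=g_{ab}(-\theta)$. All integrals in $\theta$ are over $(-\pi/2,\pi/2)$. Finally, let $t_{abc}=\Delta(T,\{a,b,c\})\ge0$, where $T$ is the set of points inside the circle through $a,b,c$.

**Lemma 4.** For every $a\in X$ and $\rho>0$ we have $y_a(u)\le x_a$ and
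$$\sum_{b\ne a}\int g_{ab}(\theta)\,d\theta\le2\pi x_a,\tag{12}$$
$$\int_{D(a,\rho)}y_a(u)\,du=\pi\rho^2x_a-\frac12\sum_{b\ne a}\int g_{ab}(\theta)\,(\rho^2-H_{ab}^2\sec^2\theta)^+\,d\theta.\tag{13}$$

*Proof.* Move $u$ away from $a$ along a ray that contains no circumcenter of three points of $X$. At first $y_a(u)=x_a$. A point $b$ enters the growing disc $D(u,\|u-a\|)$ when $u$ crosses the bisector of $ab$. By (7), $y_a(u)$ then drops by the corresponding value $g_{ab}(\theta)$. It has no other changes.

Hence $y_a(u)\le x_a$ on these rays, and so wherever $y_a$ is defined, since it is locally constant. As $y_a\ge0$, the drops along a ray total at most $x_a$. Integrating this over all directions gives (12). Integrating $y_a$ itself in polar coordinates gives (13). □

**Lemma 5.** There are numbers $N_{ab}=N_{ba}\ge\max_\theta g_{ab}(\theta)$ with the following property. Let $Y\subseteq X$ and $R>0$. Let $F$ be the set of pairs $\{a,b\}$ that meet $Y$ and have $\|a-b\|<2R$, and let $Z$ be the set of points of $X$ at distance less than $2R$ from $Y$. Then
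$$\sum_{\{a,b\}\in F}N_{ab}\le3\,x(Z).$$

*Proof.* As $\theta$ increases, the center of the circle through $a$ and $b$ moves toward the left of the directed line $ab$. A point $c$ on the left enters the disc at $\theta=\pi/2-\angle acb$, and by (7) the function $g_{ab}$ drops there by $t_{abc}$. A point $c$ on the right leaves the disc at $\theta=-(\pi/2-\angle acb)$, and $g_{ab}$ rises there by $t_{abc}$. Writing $g_{ab}(\pm\pi/2)$ for the limits at the two ends, we can therefore define
$$N_{ab}=g_{ab}(-\pi/2)+\sum_{c\text{ right}}t_{abc}=g_{ab}(\pi/2)+\sum_{c\text{ left}}t_{abc}.$$
Since all $t_{abc}\ge0$, we have $g_{ab}\le N_{ab}$. With $\eta_{ab}=g_{ab}(-\pi/2)+g_{ab}(\pi/2)\ge0$, we also have
$$2N_{ab}=\eta_{ab}+\sum_ct_{abc},$$
which is symmetric in $a$ and $b$. Integration by parts gives
$$\int g_{ab}\,d\theta=\frac\pi2\eta_{ab}+\sum_ct_{abc}\Big(\frac\pi2-\angle acb\Big).$$
Substitute this in (12). Each triangle $abc$ appears twice, with total coefficient $\pi-\angle acb-\angle abc=\angle bac$. Thus
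$$\frac\pi2\sum_b\eta_{ab}+\sum_{\{b,c\}}t_{abc}\,\angle bac\le2\pi x_a.\tag{14}$$

Sum (14) over $a\in Z$. A pair in $F$ has both ends in $Z$, so its $\eta_{ab}$ receives the coefficient $\pi$. We claim that a triangle with $j\ge1$ sides in $F$ receives at least $j\pi/3$.

If all its vertices are in $Z$, it receives $\pi$. Otherwise some vertex $c$ is outside $Z$. Then $j=1$, and the side in $F$ is $\{a,b\}$ with, say, $a\in Y$. Since $\|a-c\|\ge2R>\|a-b\|$, the angle at $c$ is smaller than the angle at $b$, and so is acute. The triangle therefore receives more than $\pi/2$. This proves the claim.

All remaining terms are nonnegative, so
$$2\pi x(Z)\ge\frac\pi3\sum_{\{a,b\}\in F}\Big(\eta_{ab}+\sum_ct_{abc}\Big)=\frac{2\pi}3\sum_{\{a,b\}\in F}N_{ab}.\qquad\square$$

Let $\operatorname{seg}(\rho,H)=\frac12\int(\rho^2-H^2\sec^2\theta)^+d\theta$. This is the area cut off a disc of radius $\rho$ by a line at distance $H$ from its center. Its derivative in $H$ is $-2\sqrt{(\rho^2-H^2)^+}$.

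**Lemma 6.** Let $H_0=\sqrt3R/2<\rho<R$, and define
$$\alpha=\Big(\frac{\rho^2-H_0^2}{R^2-H_0^2}\Big)^{1/2},\qquad w(s)=\tfrac12\big[\alpha(R^2-s^2)^+-(\rho^2-s^2)^+\big].$$
Then $\rho^2>\alpha R^2$ and, for every $H>0$,
$$J(H):=\int w(H\sec\theta)^+\,d\theta\ \le\ J_0:=\alpha\operatorname{seg}(R,H_0)-\operatorname{seg}(\rho,H_0).$$

*Proof.* We have $0<\alpha<1$ and $\rho^2=(3+\alpha^2)R^2/4$. Hence
$$\rho^2-\alpha R^2=(1-\alpha)(3-\alpha)R^2/4>0,$$
and $w(0)<0$. The function $w$ is increasing on $[0,\rho]$ and nonnegative beyond $\rho$. Moreover $w(H_0)=\frac12\alpha(1-\alpha)(R^2-H_0^2)>0$. So there is $s_0\in(0,H_0)$ such that $w<0$ below $s_0$ and $w\ge0$ above it.

For $H\le s_0$, the substitution $s=H\sec\theta$ gives
$$J(H)=2\int_{s_0}^Rw(s)\frac{H}{s\sqrt{s^2-H^2}}\,ds,$$
which increases with $H$. For $H\ge s_0$ we have $J(H)=\alpha\operatorname{seg}(R,H)-\operatorname{seg}(\rho,H)$, so
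$$J'(H)=2\sqrt{(\rho^2-H^2)^+}-2\alpha\sqrt{(R^2-H^2)^+}.$$
Now $(\rho^2-H^2)-\alpha^2(R^2-H^2)=(1-\alpha^2)(H_0^2-H^2)$. Thus $J'\ge0$ before $H_0$ and $J'\le0$ after it. The maximum is $J(H_0)=J_0$. □

*Proof of Theorem 3.* Let $Q^-$ be the set of points of $Q$ at distance at least $3R$ from its boundary. Then $|Q\setminus Q^-|\le12R|Q|^{1/2}$. Let $Y$ be the set of points of $X$ at distance less than $R$ from $Q^-$, and take $F$ and $Z$ as in Lemma 5. We have $Y\subseteq Z\subseteq Q$, so $x(Y)\le x(Z)\le\kappa$. Put
$$U(\rho)=\sum_{a\in Y}\int_{D(a,\rho)}y_a(u)\,du.$$
The discs $D(a,R)$ with $a\in Y$ lie in $Q$, so (11) gives $U(R)\le|Q|=\kappa|P|$. It also gives $\int_{Q^-}(1-E(u,\rho))\,du\le U(\rho)$ for $\rho<R$. Since $E\ge0$, it suffices to prove
$$U(\rho)\le\kappa\,|P\cap D(0,\rho)|.\tag{15}$$

The inradius of $P$ is $H_0=\sqrt3R/2$. If $\rho\le H_0$, then (15) follows from $y_a\le x_a$. If $H_0<\rho<R$, then (13) and Lemmas 5 and 6 give
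$$\begin{aligned}U(\rho)-\alpha U(R)&=\pi(\rho^2-\alpha R^2)\,x(Y)+\sum_{a\in Y}\sum_{b\ne a}\int g_{ab}(\theta)\,w(H_{ab}\sec\theta)\,d\theta\\&\le\pi(\rho^2-\alpha R^2)\,\kappa+2J_0\sum_{\{a,b\}\in F}N_{ab}\\&\le\kappa\big[\pi\rho^2-6\operatorname{seg}(\rho,H_0)\big]-\alpha\kappa\big[\pi R^2-6\operatorname{seg}(R,H_0)\big].\end{aligned}$$
In the second line we used that $w$ vanishes on $[R,\infty)$, so that only pairs in $F$ contribute, each at most twice. The two brackets equal $|P\cap D(0,\rho)|$ and $|P|$. Adding $\alpha U(R)\le\alpha\kappa|P|$ yields (15). □

We now pass from covered area to cost. For use in Section 3, we allow any fixed exponent $p\ge1$. In the setting of Theorem 3, let $Q$ have side $s$, and put
$$c(u)=\int_0^RE(u,\rho)\,d(\rho^p)=\sum_ay_a(u)\min(\|u-a\|,R)^p.$$
Integrating (10) against $d(\rho^p)$, and using $R\le s/\sqrt\kappa$, we obtain
$$\int_Qc(u)\,du\ \ge\ s^{2+p}\kappa^{-p/2}\big(\beta_p-12\kappa^{-1/2}\big).\tag{16}$$

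**Lemma 7.** Let $X$ be in general position and let $d_{ia}=\|i-a\|^p$. Suppose that a square $Q$ of side $s$ is divided into square cells of side $h$, each containing between $\lambda^-h^2>0$ and $\lambda^+h^2$ points of $X$, with none on its boundary.

(a) If $e$ is admissible, $\kappa>0$ and $\kappa\ge x(X\cap Q)$, then
$$\sum_{i\in X\cap Q}\sum_ad_{ia}y_{ia}\ge\lambda^-s^{2+p}\kappa^{-p/2}\big(\beta_p-12\kappa^{-1/2}-2ph\sqrt\kappa/s\big).$$

(b) If $\kappa$ is sufficiently large and $h\sqrt\kappa\le s$, then at most $\kappa$ points of $X\cap Q$ can serve all of $X\cap Q$ at cost at most
$$\lambda^+s^{2+p}\kappa^{-p/2}\big(\beta_p+O(\kappa^{-1/2}+h\sqrt\kappa/s)\big).$$

*Proof.* (a) If $i$ and $u$ lie in the same cell, then $D(i,\rho)\subseteq D(u,\rho+2h)$. By Lemma 3(b) and (11), for almost all such $u$,
$$\begin{aligned}\sum_ad_{ia}y_{ia}=\int_0^\infty E(i,\rho)\,d(\rho^p)&\ge\int_0^\infty E(u,\rho+2h)\,d(\rho^p)\\&=\sum_ay_a(u)\big((\|u-a\|-2h)^+\big)^p\\&\ge\big(c(u)-2phR^{p-1}\big)^+.\end{aligned}$$
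Average over $u$ in the cell, sum over $i$, and apply (16) and $R\le s/\sqrt\kappa$.

(b) We use the honeycomb construction of [18]. Tile the plane with translates of a regular hexagon $P'$ centered at the origin, whose area $(1+O(\kappa^{-1/2}))s^2/\kappa$ is chosen so that at most $\kappa$ tiles meet $Q$. Move the center of each such tile to the nearest point of $Q$, which increases no distance to a point of $Q$. Then move it to a point of $X$ in the same cell.

If $i$ and $u$ share a cell, the distance from $i$ to the chosen set exceeds the distance from $u$ to the center of its tile by at most $4h$. The total cost is therefore at most $\lambda^+\kappa\int_{P'}(\|u\|+4h)^p\,du$, which gives the stated bound. □

*Proof of Theorem 2.* Let $\varepsilon=(k\log n/n)^{1/4}$, and divide the unit square into cells of side $h=1/\lceil\sqrt k/\varepsilon\rceil$. The expected number of points in a cell is $nh^2\sim\varepsilon^{-2}\log n$. By Lemma 1, the number deviates from this by more than a fraction $4\varepsilon$ with probability at most $n^{-16/3+o(1)}$. There are at most $n$ cells for large $n$.

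Almost surely, then, Lemma 7 applies with $p=s=1$, $\kappa=k$ and $\lambda^\pm=(1\pm4\varepsilon)n$. Since $h\sqrt k\le\varepsilon$, it gives
$$\big(\beta-O(k^{-1/2}+\varepsilon)\big)\frac n{\sqrt k}\le z_{CR}\le z_{IP}\le\big(\beta+O(k^{-1/2}+\varepsilon)\big)\frac n{\sqrt k}.\qquad\square$$

## 3. Other densities and costs

The circle inequalities depend only on the positions of the points. In this section we change both the distribution and the objective while keeping the same inequalities. The case $p=2$ is the $k$-means problem with centers chosen among the data points. The constant that appears is the classical one of quantization theory (Zador [21]).

**Theorem 4.** Let the points be independent with a continuous positive density $\phi$ on the closed unit square, and let $d_{ia}=\|i-a\|^p$ with $p\ge1$ fixed. Put $\gamma=2/(2+p)$. Under (9),
$$z_{CR}\sim z_{IP}\sim\beta_p\Big(\int\phi^\gamma\Big)^{1/\gamma}nk^{-p/2}\quad\text{a.s.}$$

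*Proof.* Fix an integer $M$ and divide the square into blocks $Q_j$ of side $1/M$. Let $\phi_j^-$ and $\phi_j^+$ be the minimum and maximum of $\phi$ on $Q_j$, and put $m_j^\pm=(\phi_j^\pm)^\gamma|Q_j|$. Divide the blocks into cells of side $h$, where $h\sqrt k\to0$ and $nh^2/\log n\to\infty$. This is possible by (9). By Lemma 1, almost surely Lemma 7 applies to every block with $\lambda^\pm=(1\pm o(1))n\phi_j^\pm$.

Let $e$ be optimal for $z_{CR}$, and put $\kappa_j=x(X\cap Q_j)+\sqrt k$. Then $\kappa_j\to\infty$ and $\sum_j\kappa_j\le(1+o(1))k$. Lemma 7(a) and Hölder's inequality give
$$z_{CR}\ge(1-o(1))\,\beta_pn\sum_j(m_j^-)^{1/\gamma}\kappa_j^{-p/2}\ge(1-o(1))\,\beta_p\Big(\sum_jm_j^-\Big)^{1/\gamma}nk^{-p/2}.$$
Applying Lemma 7(b) with $\kappa_j=\lfloor km_j^+/\sum_lm_l^+\rfloor$ gives
$$z_{IP}\le(1+o(1))\,\beta_p\Big(\sum_jm_j^+\Big)^{1/\gamma}nk^{-p/2}.$$
Both sums $\sum_jm_j^\pm$ tend to $\int\phi^\gamma$ as $M\to\infty$. □

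## 4. The Sherali–Adams relaxation

We return to uniform points and $d_{ia}=\|i-a\|$, and consider the general procedure of Sherali and Adams [20]. We apply it to (2)–(4), treating both the $x_a$ and the $y_{ia}$ as 0–1 variables.

At level $r$, each constraint is multiplied by every product of at most $r$ factors $v$ or $1-v$, where $v$ is a variable. Squares are reduced by $v^2=v$, and each monomial becomes a new variable. A feasible solution is thus a linear functional $L$ on multilinear polynomials of degree at most $r+1$ that has $L(1)=1$ and respects the multiplied constraints. Let $z_{SA}(r)\le z_{IP}$ be the minimum of $L(\sum d_{ia}y_{ia})$.

**Theorem 5.** There is an absolute constant $r$ such that, in the model of Section 2 and under (9), $z_{SA}(r)\sim z_{IP}$ a.s.

The level does not depend on a target accuracy. The constant given by our proof is large, and we have not tried to reduce it.

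We need two properties of a feasible $L$. For $I\subseteq X$ with $|I|\le r$ and a map $\sigma:I\to X$, put $y_\sigma=\prod_{i\in I}y_{i\sigma(i)}$. By (2) and (4), the numbers $L(y_\sigma)$ form a probability distribution on these maps, and the distributions are consistent under restriction of $I$.

Call a function $\Phi$ of an assignment $\sigma:X\to X$ *local* if it depends on at most $r$ coordinates. It then has a well-defined expectation, which we write $L\Phi$. The first property is that $L$ preserves any linear inequality among functions that together depend on at most $r$ coordinates. The second is that, for $|I|\le r$,
$$L\,\mathbf 1[a\in\sigma(I)]\le L(x_a).\tag{17}$$
Indeed, if $\sigma(i)=a$, multiplying $x_a-y_{ia}\ge0$ by $y_\sigma$ gives $L(y_\sigma)\le L(x_ay_\sigma)$. The numbers $L(x_ay_\sigma)$ are nonnegative, and their sum over all $\sigma:I\to X$ is $L(x_a)$.

The proof builds an admissible vector from the centers used by a sample of points. Sampling at a fixed density causes an error, and this error must not survive in the limit. We therefore compare two samples, and pay for the error with the centers that only one of them finds.

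*Proof of Theorem 5.* Let $L$ be optimal. Multiply all lengths by $\sqrt k$, so that $X$ lies in a square $Q$ of area $k$. The cells in the proof of Theorem 2 now have side $o(1)$. Split each cell into parts of equal area, one for each of its points. Almost surely every part has area $(1+o(1))k/n$.

For $u$ in the part belonging to $i$, put $\sigma(u)=\sigma(i)$ and $\ell(u)=\min(\|u-\sigma(u)\|,3)$. With $z_{SA}(r)$ measured in the original units,
$$\int_QL\ell(u)\,du\le(1+o(1))\frac{k^{3/2}}n\,z_{SA}(r)+o(k).$$
By Theorem 1, it is enough to show that
$$\int_QL\ell(u)\,du\ge\beta k-o(k).\tag{18}$$
Let $f=\beta/2$ and $\delta=1/400$, so that $2\delta\pi(3+\delta)^2<f<1/2$. For a set $C$ write $\bar d(u,C)=\min(\operatorname{dist}(u,C),3)$, where the distance to the empty set is infinite.

*Step 1: sampling.* Divide $Q$ into equal square boxes with diameter between $\delta/2$ and $\delta$. In each box $K$ choose two uniform test points $u_K$ and $u'_K$, all choices being independent. As functions of $\sigma$, define
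$$C=\{\sigma(u_K):\ell(u_K)<3\},\qquad C'=\{\sigma(u'_K):\ell(u'_K)<3\}.$$
Whether $a$ belongs to $C$ or $C'$ depends only on the assignments of test points within distance 3 of $a$. A region of bounded diameter contains a bounded number of test points. Each inequality to which we apply $L$ below will therefore involve a bounded number of coordinates of $\sigma$, and we take $r$ to exceed this bound.

For every $\sigma$ and $K$,
$$\bar d(u_K,C')+\bar d(u'_K,C)\le\ell(u_K)+\ell(u'_K)+2\delta\sum_{a:\,\operatorname{dist}(a,K)<3}\mathbf 1[a\in C\triangle C'].\tag{19}$$
To see this, note that $\bar d(u_K,C)\le\ell(u_K)$ and $\bar d(u'_K,C')\le\ell(u'_K)$. If the sum in (19) is zero, then $\bar d(\cdot,C)=\bar d(\cdot,C')$ on $K$, and (19) follows. Otherwise it follows because exchanging $u_K$ and $u'_K$ changes each term on the left by at most $\delta$.

Apply $L$ to (19), multiply by $|K|$, and sum over the boxes. The total coefficient of $L\mathbf 1[a\in C\triangle C']$ is at most $2\delta\pi(3+\delta)^2<f$. Also, by (17),
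$$L\mathbf 1[a\in C]+L\mathbf 1[a\in C']+L\mathbf 1[a\in C\triangle C']=2L\mathbf 1[a\in C\cup C']\le2L(x_a).$$
Together with (3), this yields
$$\begin{aligned}&\sum_K|K|\,L\big(\bar d(u_K,C')+\bar d(u'_K,C)\big)+f\sum_a\big(L\mathbf 1[a\in C]+L\mathbf 1[a\in C']\big)\\&\qquad\le\sum_K|K|\,L\big(\ell(u_K)+\ell(u'_K)\big)+2fk.\end{aligned}$$
Now average over the test points. The two samples are independent and identically distributed, and $C$ is defined from the first alone. Hence some choice of the first sample satisfies
$$\int_QL\bar d(u,C)\,du+f\sum_aL\mathbf 1[a\in C]\le\int_QL\ell(u)\,du+fk.\tag{20}$$
Fix such a choice.

*Step 2: filling holes.* Tile the plane with unit squares, and keep those at distance at most 5 from $Q$. In each, pick a point $v$ so near the center that the whole square $W_v$ is within $3/4$ of $v$. Do this so that the set $G$ of these points is disjoint from $X$ and $X\cup G$ is in general position. Define
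$$C^+=C\cup\{v\in G:\operatorname{dist}(v,C)>2\}.$$
For $u\in W_v$ we always have $\operatorname{dist}(u,C^+)\le11/4<3$. If $v\in C^+$, then $\bar d(u,C)\ge5/4$ and $\operatorname{dist}(u,C^+)\le3/4$. Thus, for every $\sigma$,
$$\operatorname{dist}(u,C^+)+f\,\mathbf 1[v\in C^+]\le\bar d(u,C)\qquad(u\in W_v).$$
Membership of a point in $C^+$ depends only on test points within distance 5 of it, so we may apply $L$. All but $O(\sqrt k)$ of the squares $W_v$ lie in $Q$. Integrating over $Q$ and using (20), we get
$$\int_QL\operatorname{dist}(u,C^+)\,du+f\sum_{a\in X\cup G}L\mathbf 1[a\in C^+]\le\int_QL\ell(u)\,du+fk+O(\sqrt k).\tag{21}$$

*Step 3: an admissible vector.* Let $T=(X\cup G)\cap D$ for an open disc $D$. We claim that $\mathbf 1[C^+\cap T=\emptyset]$ depends on a bounded number of coordinates. There are three cases.

- If $D$ has radius at most 3, only test points within distance 8 of its center matter.
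- If every point of $T$ is farther than 2 from $Q$, then $T\subseteq C^+$ for every $\sigma$, so the indicator is constant.
- Otherwise $D$ contains an open disc of radius 3 that contains a point within distance 2 of $Q$. The center of this disc lies in some $W_v$, so the disc contains a point of $C^+$. The indicator is identically zero.

We may therefore define $e_T=L\mathbf 1[C^+\cap T=\emptyset]$ for every disc set of $X\cup G$. A circle inequality involves at most eight of these indicators, so
$$\Delta(T,A)=L\mathbf 1[C^+\cap T=\emptyset,\ A\subseteq C^+]\ge0.$$
Also $e_\emptyset=1$ and $e_{X\cup G}=0$. Hence $e$ is admissible for $X\cup G$.

For this vector, $E(u,\rho)=L\mathbf 1[\operatorname{dist}(u,C^+)\ge\rho]$ when $u\in Q$. With $p=1$, it follows that $c(u)\le L\operatorname{dist}(u,C^+)$. Apply (16) with $s=\sqrt k$ and $\kappa=k^{3/4}+\sum_{a\in X\cup G}L\mathbf 1[a\in C^+]$. By (21) and the arithmetic–geometric mean inequality,
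$$\int_QL\ell(u)\,du+fk\ \ge\ f\big(2k^{3/2}\kappa^{-1/2}+\kappa\big)-O(k^{3/4})\ \ge\ 3fk-O(k^{3/4}).$$
Since $2f=\beta$, this proves (18). □

## 5. The uniform cost model

The success of order three depends on the geometry. Suppose instead that the $n^2$ costs $d_{ia}$ are independent and uniform on $[0,1]$. Under (9), it is shown in [1] that $z_{IP}\sim n/k$ and $z_{LP}\sim n/(2k)$ a.s.

**Theorem 6.** In the uniform cost model, under (9) and for each fixed $m\ge2$,
$$z_m\le\Big(1-\frac1m+o(1)\Big)z_{IP}\quad\text{a.s.}$$

*Proof.* Put $\psi(s)=\big((1-s/(m-1))^+\big)^{m-1}$ and $e_T=\psi(k|T|/n)$. For $j\le m-2$, the function $(-1)^j\psi^{(j)}$ is nonnegative, nonincreasing and convex. So (6) holds up to order $m$. We have $e_\emptyset=1$ and $x_a=1-\psi(k/n)\le k/n$, and $e_X=0$ once $k\ge m-1$. Thus $e$ is feasible.

Let $d_{(1)}\le\dots\le d_{(n)}$ be the sorted costs in row $i$, and let $d_{(0)}=0$. Then
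$$\sum_ad_{ia}y_{ia}=\sum_{j=0}^{n-1}\psi(kj/n)\,(d_{(j+1)}-d_{(j)}).$$
Each spacing has mean $1/(n+1)$, so the mean of this sum is asymptotic to $k^{-1}\int_0^\infty\psi=(m-1)/(mk)$. The row costs are independent and lie in $[0,1]$. Since $n/(k\log n)\to\infty$, Lemma 1 shows that their total is a.s. asymptotic to $(1-1/m)n/k$. □

## 6. The simple plant location problem

In this problem the number of centers is free, and each has a fixed cost $f$. Its circle relaxation is obtained by dropping $x(X)\le k$ and adding $f\,x(X)$ to the objective. In this section $z_{IP}$ and $z_{CR}$ refer to this problem. Under the hypotheses below, the strong relaxation has a limiting relative gap of $.00189\ldots$ [1].

**Theorem 7.** In the model of Section 2, suppose that $n^{\delta-1/2}\le f\le n^{1-\delta}$ for some fixed $\delta>0$. Then $z_{CR}\sim z_{IP}$ a.s.

*Proof.* The number $k=\lceil(\beta n/(2f))^{2/3}\rceil$ satisfies (9), and $\beta n\sim2fk^{3/2}$. Opening the best $k$ centers gives $z_{IP}\le(3+o(1))fk$ a.s., by Theorem 1. An optimal admissible $e$ therefore has $x(X)\le4k$.

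Apply Lemma 7(a) with the cells used for Theorem 2 and with $\kappa=x(X)+\sqrt k$. As $\sqrt k\le\kappa\le5k$, its error terms are $o(1)$, and
$$z_{CR}\ge(1-o(1))\,f\big(2k^{3/2}\kappa^{-1/2}+\kappa\big)-f\sqrt k\ge(3-o(1))fk.\qquad\square$$

## 7. Conclusion

For uniform random points in a square, with $k\to\infty$ and $k=o(n/\log n)$, the inclusion–exclusion inequalities of order two give the constant of the disc and those of order three give the constant of the hexagon. Higher orders add nothing to the leading term. The third-order inequalities attached to circles suffice, because they impose Euler's bound on a fractional Voronoi diagram. A fixed level of the Sherali–Adams hierarchy reaches the same constant. With independent uniform costs, every fixed order leaves a gap.

We leave three questions open.

(i) What is the least level $r$ for which Theorem 5 holds? We have not ruled out $r=1$.

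(ii) For uniform random points in a cube of dimension at least three, is there a fixed $m$ with $z_m\sim z_{IP}$ under (9)?

(iii) How large is the gap of the circle relaxation in the plane when $k$ is proportional to $n$?
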